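\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\X{\bm{X}}
\def\x{\bm{x}}
\def\y{\bm{y}}
\def\g{\bm{g}}
\def\s{\bm{s}}
\def\z{\bm{z}}
\def\e{\bm{e}}
\def\I{\bm{I}}
\def\bH{\bm{H}}
\def\btheta{\bm{\theta}}
\def\bxi{\bm{\xi}}
\def\bpsi{\bm{\psi}}
\def\sX{\mathsf{X}}
\def\eps{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\weak}{\mathsf{wk}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\ini}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sign}{sign}
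\DeclareMathOperator{\spa}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Gradient Descent with Random Initialization\\ Attains the Message Passing Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes-optimal approximate message passing (AMP) is the benchmark for efficient inference in high-dimensional generalized linear models. In models with a hard phase, gradient descent is widely expected to need strictly more samples. We show that this gap can be closed by the choice of objective. For a general prior and link function, we construct one smooth empirical risk on which gradient descent, with a random start and a constant step size, comes arbitrarily close to the accuracy of Bayes-optimal AMP in $O(\log d)$ iterations. The algorithm keeps a single vector in $\R^d$, with no memory term and no overparametrization. The loss and penalty are allowed to depend on the norm of this vector. For noiseless phase retrieval, gradient descent achieves weak recovery for every $n/d>1/2$ and converges linearly to the signal for every $n/d>\delta_{\str}\approx1.13$. The result also covers sparse phase retrieval, compressed sensing and the binary perceptron. The proof has two ingredients: (i) a Gaussian smoothing of the AMP nonlinearities, which turns progress of state evolution into a connected family of critical points satisfying Bolthausen's condition, and (ii) a proof that the unstable directions of these critical points, of which there are at most three, can be controlled through the loss.
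\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Consider the generalized linear model
\begin{align}\label{eq:model}
y_i=\varphi(\x_i^\top\btheta^\star,A_i),\qquad i=1,\ldots,n,
\end{align}
with independent rows $\x_i\sim\N(0,\I_d/d)$, independent and identically distributed real noise variables $A_i$, and $n/d\to\delta\in(0,\infty)$. We write $\|\btheta\|=\|\btheta\|_2/\sqrt d$ and normalize $\|\btheta^\star\|=1$. The leading example is noiseless phase retrieval, $y_i=(\x_i^\top\btheta^\star)^2$.

The reference algorithm for \eqref{eq:model} is Bayes-optimal AMP, whose accuracy is given by a scalar recursion \cite{BKM19}. For phase retrieval, Chen, Shen and Xu \cite{CSX26} proved that it works from a random start. It achieves weak recovery above $\delta_{\weak}=1/2$, and any fixed accuracy above $\delta_{\str}\approx1.13$.

Much less is known for gradient descent. On the quartic loss, a random start is proved to succeed with $n\gtrsim d\log^{13}d$ samples \cite{CCFM19}. Modified losses reduce this to $n\geq Cd$ for a large constant $C$ \cite{LCW20,CHLW21,KJW26}. Statistical physics predicts that gradient-based dynamics are trapped by glassy states at sample sizes where AMP succeeds \cite{AFUZ19,SBC20,GMZ22}. The first open problem in \cite[Section 2.3]{CSX26} is to find the thresholds of first-order methods other than AMP. For gradient descent the answer depends on the loss, so the comparison of the two algorithms comes down to the following question:
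\begin{quote}
\emph{Is there an empirical risk on which randomly initialized gradient descent needs no more samples than Bayes-optimal AMP?}
\end{quote}

We show that there is. We consider risks of the form
\begin{align}\label{eq:risk}
\cR_n(\btheta)=\sum_{i=1}^n\ell\big(\x_i^\top\btheta,y_i,\|\btheta\|\big)+\sum_{j=1}^d\varrho\big(\theta_j,\|\btheta\|\big),
\end{align}
where the loss $\ell$ and the penalty $\varrho$ do not depend on $n$, $d$ or the iteration. Dependence on $\|\btheta\|$ is familiar from weight normalization and from the perturbed amplitude losses of \cite{CHLW21}. The algorithm is
\begin{align}\label{eq:gd}
\btheta^0\sim\N(0,\sigma^2\I_d),\qquad \btheta^{t+1}=\btheta^t-\eta\nabla\cR_n(\btheta^t).
\end{align}
Theorems~\ref{thm:main} and~\ref{thm:pr} give the precise form of the following statement.

\begin{theorem}[Informal]
For suitable $\ell,\varrho$ and all small constants $\eta,\sigma>0$, the following hold with high probability.
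\begin{itemize}
\item (General models) After $O(\log d)$ iterations, the correlation of $\btheta^t$ with $\btheta^\star$ is at least the limiting correlation of Bayes-optimal AMP, minus any prescribed $\eps>0$.
\item (Phase retrieval) Weak recovery occurs for every $\delta>\delta_{\weak}$. For every $\delta>\delta_{\str}$, the iterates converge linearly to $\btheta^\star$ or to $-\btheta^\star$.
\end{itemize}
\end{theorem}

The trajectory passes through three phases.
\begin{itemize}
\item {\em Phase I: Symmetry breaking.} In a sign-symmetric model, the risk is quadratic near the origin and has exactly one direction of negative curvature. The iterates leave along this direction after $O(\log d)$ steps.
\item {\em Phase II: Continuation.} The norm grows, and the loss changes with it. The direction of $\btheta^t$ follows a chain of critical points which ends near the accuracy of AMP. This takes $O(1)$ steps.
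\item {\em Phase III: Convergence.} The norm tends to one. In the strong recovery regime, a locally strongly convex loss removes the remaining error.
\end{itemize}

The difficulty is Phase II. A natural plan is to use, at each accuracy, the loss that corresponds to the Bayes-optimal nonlinearity. A computation in \cite[Section 4.4]{CSX26} shows why this fails. The Bolthausen constant of that nonlinearity equals the logarithmic derivative of the state evolution map, and it exceeds one as soon as the correlation passes about $0.92$. This is harmless for AMP, which keeps moving. For a method that relaxes towards a critical point, it signals replica symmetry breaking.

Our first ingredient gets around this region at no cost in sample size. Wherever state evolution makes progress, a suitable Gaussian smoothing of the nonlinearities has a fixed point that satisfies Bolthausen's condition and is at least as accurate. These fixed points are critical points of ordinary separable risks, but they may be saddles. Our second ingredient shows that they have at most three unstable directions, and that all of these can be controlled by perturbing the loss.

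\medskip
\noindent\textbf{Further related work.}
\begin{itemize}
\item {\em AMP fixed points and M-estimators.} The correspondence between losses and AMP nonlinearities is classical \cite{DM16}. It has been used to design optimal convex M-estimators \cite{BBEY13,AG16}. Nonconvex risks have been analyzed under a replicon condition \cite{VDR25}, and local convexity near AMP fixed points is studied in \cite{CFM23,Cel24}. For a given nonconvex loss, \cite{MZ26} finds a gap between empirical risk minimization and Bayes-optimal AMP.
\item {\em Annealing and smoothing.} Regularization improves optimization-based AMP for phase retrieval \cite{MXM19}. The closest precedent known to us is \cite{SS25}, where replica computations and simulations indicate that annealing the temperature and the regularization approaches the Bayes-optimal sample efficiency. Our smoothing is similar in spirit to local entropy and replicated dynamics \cite{BBC16,ART23}.
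\item {\em Spectral methods.} Phase I is a spectral method of the type studied in \cite{MM19}. The idea of approximating its eigenvector by an auxiliary iteration that knows the signal comes from \cite{MV22}.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} states the results. Section~\ref{sec:limit} develops the two ingredients in an infinite-dimensional limit model. Section~\ref{sec:proof} builds the risk, analyzes the three phases and completes the proofs. The proofs of the supporting results are in Appendices~\ref{app:limit}--\ref{app:strong}.

\medskip
\noindent\textbf{Notation.} Boldface is used for objects whose dimension grows, and $\X$ is the matrix with rows $\x_i^\top$. On both $\R^d$ and $\R^n$ we set $\ip{\bm a}{\bm b}=\bm a^\top\bm b/d$, with norm $\|\cdot\|$. We write $\corr(\bm a,\bm b)=|\ip{\bm a}{\bm b}|/(\|\bm a\|\|\bm b\|)$. Scalar functions act entrywise, and a prime denotes the derivative in the first argument. The class $\cC$ consists of the measurable functions $g(z,y)$ that are smooth in $z$, and for which $g(0,y)$ and each $z$-derivative of positive order are bounded. It includes functions of $z$ alone. Constants $C,\kappa>0$ never depend on $n,d,\eta,\sigma$. ``With high probability'' means with probability tending to one.

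\section{Main result}\label{sec:main}

\subsection{State evolution and gradient descent}

The signal is deterministic, and the empirical distribution of its entries converges in $W_2$ to a law $\pi$. Let $\Theta\sim\pi$, so that $\E\Theta^2=1$. Let $G,W,Z$ be standard Gaussians and let $A$ be a copy of $A_1$, all independent. Put $Y=\varphi(G,A)$. The link $\varphi$ is only assumed to be measurable. Define
\begin{align}\label{eq:F}
F_\delta(\mu)=\delta\,\E\Big[\E\big[G-\sqrt\mu\,W\bigm|\sqrt\mu\,G+W,\;Y\big]^2\Big],\qquad J(x)=\frac1{\mmse(x)}-1,
\end{align}
where $\mmse(x)=\E(\Theta-\E[\Theta\mid\sqrt x\,\Theta+Z])^2$. The state evolution of Bayes-optimal AMP \cite{BKM19} is $\mu_{t+1}=J(F_\delta(\mu_t))$, and the squared correlation at step $t$ is $\mu_t/(1+\mu_t)$. Started from an infinitesimal positive value, it converges to
\begin{align}\label{eq:muinf}
\mu_\infty=\sup\big\{\bar\mu\geq0:\ J(F_\delta(\mu))>\mu\text{ for all }0<\mu<\bar\mu\big\}\in[0,\infty].
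\end{align}
The limiting correlation of AMP is $m_\infty=\sqrt{\mu_\infty/(1+\mu_\infty)}$, read as $1$ when $\mu_\infty=\infty$.

\begin{assumption}\label{ass}
The variable $\Theta$ is not constant, $F_\delta>0$ on $(0,\infty)$, and one of the following holds.
\begin{enumerate}
\item[(a)] The law $\pi$ is symmetric, $\varphi$ is even in its first argument, and $\delta\,\E\big[(\E[G^2\mid Y]-1)^2\big]>1$.
\item[(b)] $\E[G\mid Y]$ is not almost surely zero, or $\E\Theta\neq0$.
\end{enumerate}
\end{assumption}

The inequality in (a) is the usual condition for the uninformative fixed point of state evolution to be linearly unstable. In case (b) there is no uninformative fixed point.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\eps>0$. There are functions $\ell,\varrho$ and constants $\eta_0,\sigma_0,C>0$, depending only on $\pi,\varphi,\delta,\eps$ and the law of $A$, with the following property. For all fixed $\eta\in(0,\eta_0]$ and $\sigma\in(0,\sigma_0]$, with high probability $\nabla\cR_n$ is $C$-Lipschitz, the iterates \eqref{eq:gd} converge, and
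\begin{align*}
\corr(\btheta^t,\btheta^\star)\geq m_\infty-\eps\qquad\text{for all }t\geq C\eta^{-1}\log d.
\end{align*}
Moreover $m_\infty>0$. In case (b), the factor $\log d$ can be omitted.
\end{theorem}

For phase retrieval we take $\pi=\N(0,1)$. Then $J(x)=x$, and $F_\delta$ is the map of \cite{CSX26}. The inequality in (a) reads $\delta>1/2$. The strong recovery threshold is
\begin{align}\label{eq:dstr}
\delta_{\str}=\sup_{\mu>0}\frac{\mu\delta}{F_\delta(\mu)},
\end{align}
which is numerically about $1.13$. Our proofs use only the definition \eqref{eq:dstr}.

\begin{theorem}\label{thm:pr}
Let $y_i=(\x_i^\top\btheta^\star)^2$, where $\btheta^\star$ is an arbitrary vector with $\|\btheta^\star\|=1$. In each case below there are a risk
\begin{align}\label{eq:riskpr}
\cR_n(\btheta)=\sum_{i=1}^n\ell\big(\x_i^\top\btheta,y_i,\|\btheta\|\big)+d\,\varrho(\|\btheta\|)
\end{align}
and constants $\eta_0,C>0$ such that, for all fixed $\eta\in(0,\eta_0]$ and $\sigma\in(0,1/8]$, the conclusion holds with high probability for all $t\geq t_d:=C\eta^{-1}\log d$.
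\begin{itemize}
\item \textnormal{\textbf{Weak and intermediate recovery.}} If $\delta>1/2$ and $\eps>0$, then $\corr(\btheta^t,\btheta^\star)\geq m_\infty-\eps$. The risk and constants depend only on $\delta$ and $\eps$.
\item \textnormal{\textbf{Strong recovery.}} If $\delta>\delta_{\str}$, then
\begin{align*}
\min\big\{\|\btheta^t-\btheta^\star\|,\ \|\btheta^t+\btheta^\star\|\big\}\leq e^{-\eta(t-t_d)/8}.
\end{align*}
The risk and constants depend only on $\delta$.
\end{itemize}
\end{theorem}

We comment on three aspects of these results.
\begin{itemize}
\item {\em Other models.} Whenever $\mu_\infty=\infty$, gradient descent reaches correlation $1-\eps$. For the binary perceptron, where $\pi$ is uniform on $\{\pm1\}$ and $y_i=\sign(\x_i^\top\btheta^\star)$, this happens above the AMP threshold $\delta\approx1.49$ \cite{BKM19}. Compressed sensing and its one-bit version fall under (b). Noisy phase retrieval, and sparse phase retrieval with a symmetric prior, fall under (a).
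\item {\em Optimality.} The threshold $1/2$ is information-theoretically optimal under the Gaussian prior \cite{MM19}. Bayes-optimal AMP is optimal among general first-order methods with a bounded number of iterations \cite{CMW20,MW24}. Those methods may keep all past iterates in both $\R^d$ and $\R^n$. Theorem~\ref{thm:main} shows that this memory is not needed to reach the limiting accuracy. We prove no new lower bound. Lattice methods, which do not tolerate constant noise, solve noiseless phase retrieval below $\delta_{\str}$ \cite{SZB21}.
\item {\em Relation to the physics predictions.} Those predictions concern particular objectives, such as the quartic loss or the posterior energy, and our results do not contradict them. Our results show that the predicted gap is not a limitation of gradient descent itself.
\end{itemize}

\subsection{Technical summary}

\noindent\textbf{Smoothing.} Suppose one AMP step with nonlinearities $(f,h)$ reduces the noise variance from $a$ to a smaller value. Let $T(x)$ be the covariance of the output noises of two copies whose input noises have variance $a$ and covariance $x$. This is Bolthausen's map \cite{Bol14}; see also \cite[Appendix G.2]{CSX26}. It is increasing and convex, and $T(a)<a$. Hence it has a unique fixed point $a_\circ<a$, and
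\begin{align}\label{eq:slope}
T'(a_\circ)\leq\frac{T(a)-a_\circ}{a-a_\circ}<1,
\end{align}
even if the Bolthausen constant $T'(a)$ of $(f,h)$ is large. Now average $f$ and $h$ over the part of the noise that the two copies do not share. The averaged pair has $a_\circ$ as a state evolution fixed point, and its Bolthausen constant is $T'(a_\circ)$.

\medskip
\noindent\textbf{Control.} In the high-dimensional limit, gradient flow is a deterministic equation in a Hilbert space. There we stabilize each critical point by feedback, and record the feedback as a function of time. A rescaling then lets the norm play the role of time. Since Phase II has bounded duration, the finite-dimensional iterates follow the recorded trajectory.

\subsection{Further discussion}
\begin{itemize}
\item (\textit{Explicit losses}) Our risk is designed for the given model and the given $\delta$. The trajectory may run along a ridge for a bounded time, and the resulting constants may be very large. It is open when the path can be made to consist of local minima, so that any slow annealing follows it. The thresholds of the classical losses are not addressed here.
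\item (\textit{Asymmetric models}) Assumption~\ref{ass} leaves out models with $\E\Theta=0$ and $\E[G\mid Y]=0$ that lack the sign symmetry. There the two exits from Phase I are not equivalent.
\item (\textit{Multi-index models}) It would be interesting to know whether $k$ weight vectors suffice to match AMP in a model with $k$ indices.
\end{itemize}

\section{Gradient dynamics in the high-dimensional limit}\label{sec:limit}

The results of this section are proved in Appendix~\ref{app:limit}.

\subsection{An operator model of the data}

Let $\cH$ be the space of square-integrable functions of $\Theta$ and of independent standard Gaussians $Z_1,Z_2,\ldots$, with $\ip\xi{\xi'}=\E[\xi\xi']$. Let $\cK$ be the space of square-integrable functions of $A$ and of independent standard Gaussians $G,W_1,W_2,\ldots$, with $\ip\psi{\psi'}=\delta\E[\psi\psi']$. Let the linear map $U:\cH\to\cK$ send an orthonormal basis beginning with $\Theta$ to $G,W_1,W_2,\ldots$. Let $V:\cK\to\cH$ send an orthonormal basis to $Z_1,Z_2,\ldots$. We will repeatedly use that
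\begin{equation}\label{eq:indep}
\begin{aligned}
&U\xi\sim\N(0,\|\xi\|^2)\text{ is independent of }\big(A,\{U\xi':\xi'\perp\xi\}\big),\\
&V\psi\sim\N(0,\|\psi\|^2)\text{ is independent of }\big(\Theta,\{V\psi':\psi'\perp\psi\}\big).
\end{aligned}
\end{equation}
The limit of the data matrix is the bounded operator
\begin{align*}
\sX=U+V^*:\cH\to\cK.
\end{align*}

A \emph{program} is a finite computation that starts from $\btheta^\star$ and $\X\btheta^\star$. Each step multiplies an earlier vector by $\X$ or $\X^\top$, or applies a Lipschitz function entrywise to earlier vectors. In $\R^n$ this function may depend measurably on $y_i$, provided its Lipschitz constant and its value at zero are bounded. Running the same steps with $(\Theta,\sX,Y)$ produces \emph{program vectors} in $\cH$ and $\cK$. Their finite-dimensional counterparts are called their \emph{realizations}.

\begin{lemma}\label{lem:program}
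Let $\xi$ and $\psi$ be finite tuples of program vectors in $\cH$ and $\cK$, with realizations $\bxi$ and $\bpsi$. Then, in probability,
\begin{align*}
\frac1d\sum_{j=1}^d\Phi(\bxi_j)\to\E\Phi(\xi),\qquad\frac1d\sum_{i=1}^n\Phi(\bpsi_i,y_i)\to\delta\E\Phi(\psi,Y),
\end{align*}
whenever $|\Phi(0)|\leq C$ and $|\Phi(x)-\Phi(x')|\leq C(1+|x|+|x'|)|x-x'|$, uniformly in $y$. Moreover, $U$ and $V$ map program vectors to program vectors.
\end{lemma}

This is a reformulation of state evolution \cite{Bol14,BM11}. The splitting of $\sX$ into two parts is the one used for tensor programs \cite{Yan20}. We include a short proof.

For $g(z,y)$ and $k(x)$ in $\cC$, define the \emph{elementary risk}
\begin{align}\label{eq:elem}
E(\theta)=\E\int_0^\theta k(x)\,dx-\delta\,\E\int_0^{\sX\theta}g(z,Y)\,dz,\qquad\nabla E(\theta)=k(\theta)-\sX^*g(\sX\theta,Y).
\end{align}
Its gradient is globally Lipschitz on $\cH$. Its \emph{empirical version} is obtained by replacing $\E$, $\delta\E$ and $\sX$ with $d^{-1}\sum_j$, $d^{-1}\sum_i$ and $\X$.

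\subsection{Critical points satisfying Bolthausen's condition}

\begin{definition}\label{def:adm}
Let $a,b>0$, and let $f(v)$ and $h(u,y)$ belong to $\cC$. Put
\begin{align*}
\tilde v=\Theta+\sqrt b\,Z,\qquad\tilde u=G+\sqrt a\,W,\qquad\beta=\E f'(\tilde v),\qquad c=\delta\E h'(\tilde u,Y).
\end{align*}
The quadruple $(a,b,f,h)$ is \emph{admissible} if
\begin{align}
&\E[\Theta f(\tilde v)]=1,&&\E(f(\tilde v)-\Theta)^2<a,&&\inf f'>0,&&\beta<a/b,\label{eq:admf}\\
&\delta\E[Gh(\tilde u,Y)]-c=1,&&\delta\E h(\tilde u,Y)^2<b,&&\inf h'>-b/a,&&\E[\tilde u\,h(\tilde u,Y)]>0.\label{eq:admh}
\end{align}
A \emph{path} is a continuous family of admissible quadruples, indexed by $s\in[0,1]$, in which $f_s$ and $h_s$ stay in a finite-dimensional subspace of $\cC$.
\end{definition}

In each line, the first two conditions say that an AMP step keeps the signal coefficient equal to one and strictly reduces the noise. The remaining conditions will give a smooth risk and controllability.

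\begin{lemma}\label{lem:connected}
\begin{enumerate}
\item Some $f\in\cC$ satisfies \eqref{eq:admf} if and only if $J(1/b)>1/a$. Some $h\in\cC$ satisfies \eqref{eq:admh} if and only if $F_\delta(1/a)>1/b$.
\item Every $a>1/\mu_\infty$ occurs in an admissible quadruple. Any two admissible quadruples with $a>1/\mu_\infty$ are joined by a path.
\item If $\pi=\N(0,1)$, both statements remain true when $f$ is required to be the identity.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:crit}
To each admissible quadruple one can associate $a_\circ\in[0,a)$, $b_\circ\in[0,b)$ and $\theta_\circ\in\cH$ as follows. Put
\begin{gather*}
\bar f(x)=\E f\big(x+\sqrt{b-b_\circ}\,Z\big),\qquad\bar h(x,y)=\E h\big(x+\sqrt{a-a_\circ}\,W,y\big),\\
u=U\theta_\circ,\qquad w=\bar h(u,Y),\qquad v=\Theta+Vw.
\end{gather*}
Then $\theta_\circ=\bar f(v)$, $\ip{\theta_\circ}\Theta=1$, $\|\theta_\circ\|^2=1+a_\circ$ and $\|w\|^2=b_\circ$. Moreover,
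\begin{gather}
\E\bar f'(v)^2\cdot\delta\E\bar h'(u,Y)^2<1,\label{eq:bolt}\\
V^*\theta_\circ=\beta w,\qquad U^*w=\Theta+c\,\theta_\circ,\qquad\ip wu>0.\label{eq:stein}
\end{gather}
The vector $\theta_\circ$ is a limit of program vectors, and $(a_\circ,b_\circ,\theta_\circ)$ is continuous along every path.
\end{proposition}

Inequality \eqref{eq:bolt} is Bolthausen's condition. Admissibility gives $\inf\bar f'>0$ and $\inf(1+\beta\bar h')>0$. We may therefore define $g,k\in\cC$ by
\begin{align}\label{eq:gk}
g\big(x+\beta\bar h(x,y),y\big)=\bar h(x,y),\qquad k(x)=\bar f^{-1}(x)+cx.
\end{align}
By \eqref{eq:stein}, $\sX\theta_\circ=u+\beta w$. Hence $g(\sX\theta_\circ,Y)=w$, and $\sX^*w=v+c\theta_\circ=k(\theta_\circ)$. So $\theta_\circ$ is a critical point of the elementary risk given by \eqref{eq:gk}. Its correlation with $\Theta$ is $(1+a_\circ)^{-1/2}>(1+a)^{-1/2}$.

\subsection{Steering along a path}\label{sec:steer}

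Fix a path, with risks $E_s$ and critical points $\theta_s$. For $\theta\in\cH$, write $\nabla E_s(\theta)=H_{s,\theta}(\theta-\theta_s)$, where
\begin{gather*}
H_{s,\theta}=K_{s,\theta}-\sX^*D_{s,\theta}\sX,\\
K_{s,\theta}=\int_0^1k_s'\big(\theta_s+t(\theta-\theta_s)\big)dt,\qquad D_{s,\theta}=\int_0^1g_s'\big(\sX\theta_s+t\sX(\theta-\theta_s),Y\big)dt.
\end{gather*}
The random variables $K_{s,\theta}$ and $D_{s,\theta}$ act by multiplication. In the next two lemmas, $s_0$ is fixed, the notation of Proposition~\ref{prop:crit} refers to $s_0$, and $H=H_{s_0,\theta_\circ}$.

\begin{lemma}\label{lem:hessian}
The self-adjoint operators $H_{s,\theta}$ are uniformly bounded, and they converge strongly to $H$ as $(s,\theta)\to(s_0,\theta_\circ)$. There is $\kappa>0$ such that, for all $(s,\theta)$ near $(s_0,\theta_\circ)$,
\begin{align*}
\ip\xi{H_{s,\theta}\,\xi}\geq\kappa\|\xi\|^2\qquad\text{for all }\xi\perp\{\Theta,\theta_\circ,Vw\}.
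\end{align*}
\end{lemma}

Thus $H$ has at most three nonpositive eigenvalues. The next lemma says that every corresponding eigenvector responds either to weight decay or to a change of the loss.

\begin{lemma}\label{lem:control}
Suppose that $He=\nu e$ with $\nu\leq0$, that $e\perp\theta_\circ$, and that $e\perp\sX^*\tilde g(\sX\theta_\circ,Y)$ for every $\tilde g\in\cC$. Then $e=0$.
\end{lemma}

A \emph{schedule} is an equation
\begin{align}\label{eq:schedule}
\frac{d}{dt}\vartheta_t=-\sum_{j=1}^m\alpha_j(t)\nabla E^{(j)}(\vartheta_t)
\end{align}
on a compact time interval, where the $E^{(j)}$ are elementary risks and the $\alpha_j$ are bounded and piecewise continuous. We write $\theta\rightsquigarrow\theta'$ if there are schedules whose solutions start at $\theta$, avoid $0$, and end arbitrarily close to $\theta'$.

\begin{proposition}\label{prop:steer}
Along any path, $\theta\rightsquigarrow\theta_0$ implies $\theta\rightsquigarrow\theta_1$. If every $f_s$ is the identity, the added parts of the schedules use only linear functions $k$.
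\end{proposition}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:pr}}\label{sec:proof}

\subsection{Construction of the risk}\label{sec:construct}

\noindent\textbf{The starting point.} We first exhibit admissible quadruples for all large $a$. By Lemma~\ref{lem:connected}(1) and the monotonicity of $J$, this gives $J(F_\delta(\mu))>\mu$ for all small $\mu>0$. Hence $\mu_\infty>0$, and we fix such a quadruple with $a>1/\mu_\infty$. We also specify a vector $\theta_{\ini}\rightsquigarrow\theta_\circ$ and an elementary risk $E^{\ini}$.

\smallskip
\emph{Case (a).} Let $\phi(Y)=\E[G^2\mid Y]-1$, and let $\phi_M=\phi\wedge M-\E[\phi\wedge M]$ for $M>0$. Since $\E\phi=0$, we have $\phi_M\geq-1$. Put $\mathsf t=\phi_M/(\delta\E[\phi_M\phi])$. Since $\delta\E\phi^2>1$, for large $M$ there is $\kappa_0\in(0,1)$ with
\begin{align*}
\E\mathsf t=0,\qquad\delta\E[\mathsf t\,G^2]=1,\qquad\delta\E\mathsf t^2<\kappa_0,\qquad\inf\mathsf t>-\kappa_0.
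\end{align*}
Take $f(x)=x$, $h(x,y)=\mathsf t(y)x$ and $b=\kappa_0a$. Then $\beta=1$, $c=0$, $\delta\E[\tilde uh]=1$ and $\delta\E h^2=\delta\E[\mathsf t^2G^2]+a\delta\E\mathsf t^2$. So the quadruple is admissible for large $a$. Smoothing does not change linear functions, and \eqref{eq:gk} gives the risk
\begin{align*}
E^{\ini}(\theta)=\tfrac12\ip\theta{(I-\sX^*\mathsf d(Y)\sX)\theta},\qquad\mathsf d=\frac{\mathsf t}{1+\mathsf t}.
\end{align*}
We set $\theta_{\ini}=\theta_\circ$, a null vector of this quadratic form. The function $x\mapsto1/x+\delta\E[\mathsf d/(1-x\mathsf d)]$ equals $1$ at $x=1$, with derivative $\delta\E\mathsf t^2-1<0$. We can therefore fix $\beta_1>1$ with $\beta_1\sup\mathsf d<1$ and
\begin{align}\label{eq:omega}
4\omega:=1-\frac1{\beta_1}-\delta\E\frac{\mathsf d(Y)}{1-\beta_1\mathsf d(Y)}>0.
\end{align}

\emph{Case (b) with $\E[G\mid Y]\neq0$.} Choose a bounded $\mathsf t$ with $\delta\E[G\,\mathsf t(Y)]=1$. Take $f(x)=x$, $h(x,y)=\mathsf t(y)$ and $a>b>\delta\E\mathsf t^2$. This quadruple is admissible, and we set $\theta_{\ini}=\theta_\circ=\sX^*\mathsf t(Y)$.

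\smallskip
\emph{Case (b) with $m_0:=\E\Theta\neq0$.} Take $a>m_0^{-2}-1$, $b>1/F_\delta(1/a)$, and any $h$ satisfying \eqref{eq:admh}. For small $\epsilon>0$, the function $f(x)=(1-\epsilon)/m_0+\epsilon x$ satisfies \eqref{eq:admf}. As $\epsilon\to0$, $\theta_\circ$ tends to the constant $\theta_{\ini}:=1/m_0$. Also $k'=1/\epsilon+c$, while $g'$ stays bounded, so the risk is strongly convex for small $\epsilon$. Its gradient flow from $\theta_{\ini}$ approaches $\theta_\circ$ monotonically in norm, and hence $\theta_{\ini}\rightsquigarrow\theta_\circ$.

\smallskip
In both parts of case (b) we set $E^{\ini}(\theta)=-\ip{\theta_{\ini}}\theta/\|\theta_{\ini}\|$, which is an elementary risk. In all cases, $\nabla E^{\ini}$ is a multiple of $\theta_{\ini}$ along the ray through $\theta_{\ini}$.

\medskip
\noindent\textbf{The curve.} By Lemma~\ref{lem:connected}(2), the starting quadruple is joined by a path to one with $a$ arbitrarily close to $1/\mu_\infty$. Proposition~\ref{prop:steer} then gives a schedule whose solution starts at $\theta_{\ini}$, avoids $0$, and ends at a point $\theta_{\out}$ with
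\begin{align}\label{eq:target}
\ip{\theta_{\out}}\Theta/\|\theta_{\out}\|>m_\infty-\eps/2.
\end{align}
Rescale its time variable to $r\in[1/3,1/2]$, and approximate the $\alpha_j$ in $L^1$ by smooth functions supported in $(1/3,1/2)$. By Gronwall's inequality, the new solution $\vartheta_r$ still avoids $0$ and satisfies \eqref{eq:target}. Extend it by constants to $r\geq0$, and put
\begin{align*}
\lambda(r)=r/\|\vartheta_r\|,\qquad\gamma(r)=\lambda(r)\vartheta_r.
\end{align*}
Then $\|\gamma(r)\|=r$, and $\lambda$ and $\gamma$ have Lipschitz derivatives.

\medskip
\noindent\textbf{The risk.} Choose a smooth function $\upsilon$ that is positive on $(0,1)$ and equals $1-r$ for $r\geq1/2$. On $[0,1/4]$, let it equal $\omega r$ in case (a) and $1$ in case (b). Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$. With $r=\|\theta\|$, define
\begin{align}\label{eq:L}
L^0(\theta)=\chi(r)E^{\ini}(\theta)+\upsilon(r)\lambda(r)^2\sum_{j=1}^m\alpha_j(r)E^{(j)}\Big(\frac\theta{\lambda(r)}\Big),\qquad L(\theta)=L^0(\theta)+R(r),
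\end{align}
where $R(1)=0$ and $R'(r)=-\upsilon(r)-\ip{\nabla L^0(\gamma(r))}{\gamma(r)}/r$. We claim that
\begin{align}\label{eq:curve}
\nabla L(\gamma(r))=-\upsilon(r)\gamma'(r).
\end{align}
Up to multiples of $\gamma(r)$, both sides equal $\upsilon(r)\lambda(r)\sum_j\alpha_j(r)\nabla E^{(j)}(\vartheta_r)$. Both have inner product $-\upsilon(r)$ with $\gamma(r)/r$, by the choice of $R$ and the identity $\ip{\gamma'}\gamma=r$. This proves \eqref{eq:curve}. Thus $\gamma$, traversed at speed $\dot r=\upsilon(r)$, is a gradient flow line of $L$.

Outside the shell $1/4\leq r\leq1/2$, the function $L$ is explicit up to additive constants:
\begin{align}\label{eq:zones}
L(\theta)=\begin{cases}E^{\ini}(\theta)-\omega r^2/2,&r\leq1/4,\text{ case (a)},\\E^{\ini}(\theta),&r\leq1/4,\text{ case (b)},\\(r-1)^2/2,&r\geq1/2.\end{cases}
\end{align}

Let $L_n$ be obtained from \eqref{eq:L} by replacing each elementary risk with its empirical version, and keeping the scalar functions $\chi,\upsilon,\lambda,\alpha_j,R$. We set $\cR_n=dL_n$, which has the form \eqref{eq:risk}. The Euclidean gradient of $\cR_n$ is the gradient of $L_n$ for the normalized inner product, and we denote it by $\nabla L_n$.

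On the shell, \eqref{eq:L} is built by products and compositions from bounded maps with bounded Lipschitz derivatives. Together with \eqref{eq:zones}, this shows that $\nabla L$ is $\Lambda$-Lipschitz for some constant $\Lambda$. The same holds for $\nabla L_n$ on the high-probability event $\|\X\|_{\op}\leq2+\sqrt\delta$, which we assume from now on.

\subsection{Analysis of Phase I}

This phase is needed only in case (a). Let $\bH_n=\I_d-\X^\top\diag(\mathsf d(\y))\X$. Let $\e$ be an eigenvector for its smallest eigenvalue, with $\|\e\|=1$ and $\ip\e{\btheta^\star}\geq0$.

\begin{proposition}\label{prop:phase1}
Let $\eta$ be sufficiently small and let $\sigma\leq1/8$. There is a program vector $\tilde\theta$ with $\|\tilde\theta-\gamma(1/8)\|\leq\eta$ such that, with high probability, its realization satisfies $\|\tilde\btheta-\e/8\|\leq C\eta$, and there is $t_I\leq C\eta^{-1}\log d$ with $\min_\pm\|\btheta^{t_I}\mp\e/8\|\leq C\eta$.
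\end{proposition}

The proof is in Appendix~\ref{app:phases}. It shows that $\bH_n$ has one eigenvalue tending to zero and that all the others are at least $3\omega$.

\subsection{Analysis of Phase II}

Let $r_*=1/8$ in case (a) and $r_*=0$ in case (b). Put $t_*=\int_{r_*}^{2/3}dr/\upsilon(r)<\infty$ and $t_{I\!I}=\lceil t_*/\eta\rceil$.

\begin{proposition}\label{prop:phase2}
Let $\eta\leq1$, and let $\tilde\theta$ be a program vector with $\|\tilde\theta-\gamma(r_*)\|\leq\eta$ and realization $\tilde\btheta$. With high probability, for every $\btheta\in\R^d$, the point $\btheta^+$ reached from $\btheta$ after $t_{I\!I}$ gradient steps satisfies
\begin{align*}
\Big|\|\btheta^+\|-\frac23\Big|+\Big|\ip{\btheta^+}{\btheta^\star}-\frac23\frac{\ip{\theta_{\out}}\Theta}{\|\theta_{\out}\|}\Big|\leq C\big(\eta+\|\btheta-\tilde\btheta\|\big).
\end{align*}
\end{proposition}

The proof, also in Appendix~\ref{app:phases}, compares the iterates with the flow line \eqref{eq:curve}.

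\subsection{Analysis of Phase III}

For $r\geq1/2$, a gradient step on \eqref{eq:zones} keeps the direction and maps $1-r$ to $(1-\eta)(1-r)$. This suffices for Theorem~\ref{thm:main}. For strong recovery we add one more term. Let $\varsigma(z)=z^2/(1+z^2)$, and define
\begin{align*}
\ell_\tau(z,y)=\sqrt{\tau^2+\big(\varsigma(z)-\varsigma(\sqrt y)\big)^2}-\tau,\qquad E_n^{\out}(\btheta)=\frac1d\sum_{i=1}^n\ell_\tau(\x_i^\top\btheta,y_i).
\end{align*}
This is a smooth, bounded version of the $\ell_1$ loss studied in \cite{DR19}. Let $\tilde\chi$ be smooth, equal to $0$ on $[0,3/4]$ and to $1$ on $[7/8,\infty)$.

\begin{proposition}\label{prop:phase3}
Consider noiseless phase retrieval with $\delta>1$. There are $\tau,\eps_0,\eta_1,C>0$, depending only on $\delta$, such that the following holds with high probability. Suppose the risk equals
\begin{align}\label{eq:Lout}
\tilde\chi(r)E_n^{\out}(\btheta/r)+(r-1)^2/2\qquad\text{for }r=\|\btheta\|\geq1/2,
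\end{align}
and let $\eta\leq\eta_1$. From any point within $\eps_0$ of $\frac23\btheta^\star$, gradient descent is within $e^{-\eta t/8}$ of $\btheta^\star$ after $\lceil C/\eta\rceil+t$ steps, for every $t\geq0$.
\end{proposition}

The proof is in Appendix~\ref{app:strong}.

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the risk of Section~\ref{sec:construct}, where we also showed that $\mu_\infty>0$.

In case (b), apply Proposition~\ref{prop:phase2} with $\tilde\theta=0$ and $\btheta=\btheta^0$, whose norm is $\sigma+o(1)$. For small $\eta_0$ and $\sigma_0$, \eqref{eq:target} shows that $\btheta^{t_{I\!I}}$ has norm in $(1/2,3/4)$ and correlation at least $m_\infty-\eps$. From then on the direction is constant and the norm converges to one.

In case (a), Propositions~\ref{prop:phase1} and~\ref{prop:phase2} give the same conclusion at time $t_I+t_{I\!I}$ if $\btheta^{t_I}$ is near $\e/8$. The signal $-\btheta^\star$ generates the same data and has the same limiting law. Applying both propositions to it covers the case where $\btheta^{t_I}$ is near $-\e/8$. Here one may take $\sigma_0=1/8$.
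\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
First let the empirical distribution of $\btheta^\star$ converge to $\N(0,1)$. Assumption~\ref{ass}(a) holds for $\delta>1/2$. In particular $F_\delta>0$, because $G-\sqrt\mu\,W$ has inner product $2\sqrt\mu$ with $(Y-1)(\sqrt\mu\,G+W)$. By Lemma~\ref{lem:connected}(3) and Proposition~\ref{prop:steer}, all functions $k$ in the construction can be taken linear. The risk then has the form \eqref{eq:riskpr}, and the first claim follows from Theorem~\ref{thm:main}.

Now let $\delta>\delta_{\str}$. Then $F_\delta(\mu)>\mu$ for all $\mu>0$, so $m_\infty=1$. Also $F_\delta(\mu)\leq\delta(1+\mu)$ by \eqref{eq:F}, so $\delta>\delta_{\str}\geq1$. Take $\tau$ and $\eps_0$ from Proposition~\ref{prop:phase3}. Carry out the construction with $\eps=\eps_0^2/4$, and add $\tilde\chi(r)E_n^{\out}(\btheta/r)$ to $L_n$.

For small $\eta$, the iterates of Phases I and II have norm below $3/4$; for Phase II this follows from \eqref{eq:shadow} below. They are therefore unaffected by the new term. By \eqref{eq:target} and Proposition~\ref{prop:phase2}, Phase II ends at squared distance at most $\frac49\eps+C\eta<\eps_0^2$ from one of $\pm\frac23\btheta^\star$. Proposition~\ref{prop:phase3}, applied to $\btheta^\star$ and to $-\btheta^\star$, proves the second claim.

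Finally, gradient descent on \eqref{eq:riskpr} commutes with rotations, and the laws of $\x_i$ and $\btheta^0$ are rotation invariant. The probabilities of both conclusions are thus the same for every $\btheta^\star$ with $\|\btheta^\star\|=1$.
\end{proof}

\paragraph*{Statement on AI use} This manuscript was written by an AI system. Its proofs have not been independently refereed.

\appendix

\section{Proofs for Section~\ref{sec:limit}}\label{app:limit}

\subsection{Proof of Lemma~\ref{lem:program}}

Apply Gram--Schmidt, in the limit model, to the inputs of the multiplications. Each input is a linear combination of earlier inputs plus an orthogonal remainder. Let $\xi_0=\Theta,\xi_1,\ldots,\xi_k\in\cH$ and $\psi_1,\ldots,\psi_l\in\cK$ be the normalized nonzero remainders so far.

We construct independent standard Gaussian vectors $\g_0=\X\btheta^\star,\g_1,\ldots,\g_k\in\R^n$ and $\s_1,\ldots,\s_l\in\R^d$, independent of the noise, and prove the following by induction. Every program vector is a Lipschitz function of $(\Theta,V\psi_1,\ldots,V\psi_l)$, or a $Y$-dependent Lipschitz function of $(U\xi_0,\ldots,U\xi_k)$. Its realization is within $o_\P(1)$ of the same function applied entrywise to $(\btheta^\star,\s_1,\ldots,\s_l)$, or to $(\g_0,\ldots,\g_k)$ and $\y$.

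This statement gives the limits in the lemma, by the law of large numbers. It also shows that a zero remainder has realization $o_\P(1)$, which may be dropped because $\|\X\|_{\op}=O_\P(1)$. So we may assume that only the realizations $\bxi_i$ and $\bpsi_j$ have been multiplied. By \eqref{eq:indep}, the program vectors $\xi\in\cH$ and $\psi\in\cK$ constructed so far satisfy
\begin{align}\label{eq:span}
V^*\xi\in\spa(\psi_1,\ldots,\psi_l),\qquad U^*\psi\in\spa(\xi_0,\ldots,\xi_k).
\end{align}

Entrywise steps preserve the statement. Consider a new unit input $\xi\perp\xi_0,\ldots,\xi_k$ with realization $\bxi$. Let $P$ and $Q$ project onto the spans of the $\bxi_i$ and of the $\bpsi_j$. These families are asymptotically orthonormal, and $P\bxi=o_\P(1)$. Given the noise and the earlier products, $Q^\perp\X P^\perp$ has the same law as with an independent copy of $\X$. Hence $Q^\perp\X\bxi=\g_{k+1}+o_\P(1)$ for a fresh Gaussian vector $\g_{k+1}$, which realizes $U\xi$. Next,
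\begin{align*}
Q\X\bxi=\sum_{j=1}^l\ip{\X^\top\bpsi_j}{\bxi}\,\bpsi_j+o_\P(1).
\end{align*}
By the induction hypothesis and \eqref{eq:span}, the coefficients converge to $\ip{\sX^*\psi_j}\xi=\ip{\psi_j}{V^*\xi}$. So $Q\X\bxi$ realizes $V^*\xi$. Multiplication by $\X^\top$ is treated in the same way. This closes the induction.

Finally, $U\xi=\sX\xi-V^*\xi$ and $V\psi=\sX^*\psi-U^*\psi$ are program vectors by \eqref{eq:span}.\qed

\subsection{Proof of Lemma~\ref{lem:connected}}

\noindent\textbf{Part 1.} Let $f^\star(\tilde v)=\E[\Theta\mid\tilde v]$ and $m=\E f^{\star}(\tilde v)^2$, so that $1/m-1=1/J(1/b)$. If $f$ satisfies \eqref{eq:admf}, then $1=(\E ff^\star)^2\leq m\E f^2<m(1+a)$. This says that $J(1/b)>1/a$.

Conversely, the function $f=f^\star/m$ is nondecreasing and satisfies
\begin{align*}
\E[\Theta f]=1,\qquad\E(f-\Theta)^2=\frac1{J(1/b)},\qquad\E f'=\frac{\E\operatorname{Var}(\Theta\mid\tilde v)}{bm}=\frac1{bJ(1/b)}.
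\end{align*}
Since $\E f'=\E[Zf]/\sqrt b$, all three quantities are continuous in $f\in L^2$. Clip $f$, mollify it, add a small positive multiple of the identity, and rescale so that $\E[\Theta f]=1$. If $J(1/b)>1/a$, the result belongs to $\cC$ and satisfies \eqref{eq:admf}.

For $h$, let $N=G-W/\sqrt a=((1+a)G-\tilde u)/a$ and $F=F_\delta(1/a)$. By Gaussian integration by parts, the first condition in \eqref{eq:admh} is $\delta\E[Nh]=1$. The function
\begin{align*}
h^\star(\tilde u,Y)=\E[N\mid\tilde u,Y]=\frac{1+a}a\,\E[G\mid\tilde u,Y]-\frac{\tilde u}a
\end{align*}
satisfies $\delta\E h^{\star2}=F$. By Cauchy--Schwarz, \eqref{eq:admh} forces $1\leq F\cdot\delta\E h^2<Fb$.

Conversely, $h=h^\star/F$ satisfies $\delta\E[Nh]=1$, $\delta\E h^2=1/F$ and $\E[\tilde uh]=\E[\tilde uN]/F=0$. The posterior mean $\E[G\mid\tilde u,Y]$ is nondecreasing in $\tilde u$, so $h'\geq-1/(aF)$. Add a small positive multiple of $\tilde u$, which makes $\E[\tilde uh]$ positive. Then clip the posterior mean and mollify it in $\tilde u$, which preserves its monotonicity. Finally rescale so that $\delta\E[Nh]=1$. If $1/F<b$, the result belongs to $\cC$ and satisfies \eqref{eq:admh}.

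\medskip
\noindent\textbf{Part 2.} Let $\mathcal T$ be the set of pairs $(a,b)$ with $a>1/\mu_\infty$ that occur in an admissible quadruple. The function $J$ is continuous and nondecreasing. By Part 1 and \eqref{eq:muinf}, the fibre of $\mathcal T$ over each $a>1/\mu_\infty$ is a nonempty interval.

If $(a,b,f,h)$ is admissible and $(a',b')$ is close to $(a,b)$, rescale $f$ and $h$ to restore the two equalities. The scaling factors are continuous in $(a',b')$, and the strict inequalities persist. Thus $\mathcal T$ is open. An open planar set with nonempty interval fibres over an interval is connected.

For fixed $(a,b)$, the admissible pairs $(f,h)$ form a convex set, so they are all joined by paths. By the rescaling above, their path class is a locally constant function of $(a,b)\in\mathcal T$. It is therefore constant.

\medskip
\noindent\textbf{Part 3.} The identity satisfies \eqref{eq:admf} exactly when $b<a$. For Gaussian $\pi$ this is the condition $J(1/b)>1/a$. The argument above then applies with $f$ held fixed.\qed

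\subsection{Proof of Proposition~\ref{prop:crit}}

For $\xi\in\cH$ with $\xi\perp\Theta$ and $\|\xi\|^2\leq a$, and for $\psi\in\cK$ with $\|\psi\|^2\leq b$, define
\begin{align*}
\Phi(\xi)=\E_Wh\big(G+U\xi+\sqrt{a-\|\xi\|^2}\,W,\,Y\big),\qquad\Psi(\psi)=\E_Zf\big(\Theta+V\psi+\sqrt{b-\|\psi\|^2}\,Z\big)-\Theta.
\end{align*}
The averages are over fresh standard Gaussians. Both maps are continuous, and $\Psi(\psi)\perp\Theta$ by \eqref{eq:admf}. By \eqref{eq:indep},
\begin{align}\label{eq:kernel}
\ip{\Phi(\xi)}{\Phi(\xi')}=T_h(\ip\xi{\xi'}),\qquad\ip{\Psi(\psi)}{\Psi(\psi')}=T_f(\ip\psi{\psi'}),
\end{align}
where
\begin{align*}
T_h(x)=\delta\E\big[h(G+W',Y)h(G+W'',Y)\big],\qquad T_f(x)=\E\big[(f(\Theta+Z')-\Theta)(f(\Theta+Z'')-\Theta)\big].
\end{align*}
Here $(W',W'')$ and $(Z',Z'')$ are fresh centered Gaussian pairs with covariance $x$, and with variances $a$ and $b$ respectively.

Expand in Hermite polynomials, conditionally on $(G,Y)$ or on $\Theta$. This shows that $T_h$ and $T_f$ are power series with nonnegative coefficients. Admissibility gives $T_h(a)<b$ and $T_f(b)<a$. So $T=T_f\circ T_h$ is a nondecreasing convex map from $[0,a]$ to $[0,a)$, and it has a fixed point $a_\circ$. A second fixed point would force $T(a)\geq a$ by convexity. Hence $a_\circ$ is unique, \eqref{eq:slope} holds, and the iterates $a_k=T^k(0)$ increase to $a_\circ$. Put $b_\circ=T_h(a_\circ)<b$.

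Let $\xi^0=0$ and $\xi^{k+1}=\Psi(\Phi(\xi^k))$. These are program vectors by Lemma~\ref{lem:program}. Induction with \eqref{eq:kernel} gives $\ip{\xi^j}{\xi^k}=a_j$ for $j\leq k$, so $\|\xi^k-\xi^j\|^2=a_k-a_j$. The sequence thus converges to a fixed point $\xi$ of $\Psi\circ\Phi$, with
\begin{align}\label{eq:rate}
\|\xi\|^2=a_\circ,\qquad\|\xi-\xi^k\|^2=a_\circ-a_k.
\end{align}
Set $\theta_\circ=\Theta+\xi$. Then $w=\Phi(\xi)$, $\|w\|^2=b_\circ$ and $\theta_\circ=\bar f(v)$.

Differentiating in the covariance gives $T_h'(x)=\delta\E[h'(G+W',Y)h'(G+W'',Y)]$. Hence $T_h'(a_\circ)=\delta\E\bar h'(u,Y)^2$, and likewise $T_f'(b_\circ)=\E\bar f'(v)^2$. Now \eqref{eq:bolt} is \eqref{eq:slope}.

By the definition of the smoothing, $\E\bar f'(v)=\beta$, $\delta\E\bar h'(u,Y)=c$ and $\delta\E[Gw]=1+c$. Gaussian integration by parts then gives
\begin{align*}
V^*\theta_\circ=\beta w,\qquad U^*w=(1+c)\Theta+c\,\xi=\Theta+c\,\theta_\circ.
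\end{align*}
It follows that $\ip wu=\ip{U^*w}{\theta_\circ}=1+c(1+a_\circ)$. The affine function $x\mapsto1+c(1+x)$ equals $1$ at $x=-1$, and equals $\delta\E[\tilde u\,h(\tilde u,Y)]>0$ at $x=a$. It is therefore positive at $a_\circ$. This proves \eqref{eq:stein}.

Along a path, $T$ is jointly continuous and has a unique fixed point, so $a_\circ$ and $b_\circ$ are continuous. Each $a_k$ and each $\xi^k$ is continuous as well. By \eqref{eq:rate} and Dini's theorem, $\xi^k\to\xi$ uniformly along the path. Hence $\theta_\circ$ is continuous.\qed

\subsection{Proof of Lemma~\ref{lem:hessian}}

By \eqref{eq:gk}, $k'=c+1/\bar f'$ and $g'=\bar h'/(1+\beta\bar h')$ at corresponding points. The suprema and infima of $f_s'$ and $h_s'$ are continuous in $s$. So $K_{s,\theta}$ and $D_{s,\theta}$ are uniformly bounded, and for $s$ near $s_0$ the variables $K_{s,\theta}-c$ and $1-\beta D_{s,\theta}$ are bounded below by a positive constant.

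The functions $k_s'(x)$ and $g_s'(x,y)$ are jointly continuous in $(s,x)$. As $(s,\theta)\to(s_0,\theta_\circ)$, the variables $K_{s,\theta}$ and $D_{s,\theta}$ therefore converge in probability to
\begin{align}\label{eq:KD}
K=c+\frac1p,\qquad D=\frac q{1+\beta q},\qquad\text{where }p=\bar f'(v),\quad q=\bar h'(u,Y).
\end{align}
Strong convergence of $H_{s,\theta}$ follows by dominated convergence.

Define
\begin{align}\label{eq:bc}
\mathsf c(x)=\delta\E\frac D{1-xD},\qquad\mathsf b(x)=\E\frac1{K-x}.
\end{align}
Then $\mathsf c(\beta)=c$, $\mathsf b(c)=\beta$, $\mathsf c'(\beta)=\delta\E q^2$ and $\mathsf b'(c)=\E p^2$. By \eqref{eq:bolt}, there is $x_0$ with $\delta\E q^2<x_0<1/\E p^2$. For small $\epsilon>0$, the numbers $\beta_+=\beta+\epsilon$ and $c_+=c+\epsilon x_0$ satisfy
\begin{align}\label{eq:margin}
c_+>\mathsf c(\beta_+),\qquad\beta_+>\mathsf b(c_+).
\end{align}
Also $K_{s,\theta}-c_+$ and $1-\beta_+D_{s,\theta}$ remain bounded below by a positive constant.

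Completing the square gives, for all real $x$ and $z$,
\begin{align}\label{eq:square}
D(x+z)^2\leq\frac{Dx^2}{1-\beta_+D}+\frac{z^2}{\beta_+}\quad\text{if }\beta_+D<1,\qquad(K-c_+)x^2\geq2xz-\frac{z^2}{K-c_+}\quad\text{if }K>c_+.
\end{align}
Let $\xi\perp\{\Theta,\theta_\circ,Vw\}$ and $\zeta=V^*\xi$. Then $\zeta\perp w$ and $\E[\xi\,V\zeta]=\|\zeta\|^2$. Apply the first inequality to $(U\xi,\zeta)$ and the second to $(\xi,V\zeta/\beta_+)$, with the multipliers $D_{s,\theta}$ and $K_{s,\theta}$. We obtain
\begin{align*}
\ip\xi{H_{s,\theta}\xi}\geq\bigg(c_+\|\xi\|^2-\delta\E\frac{D_{s,\theta}\,(U\xi)^2}{1-\beta_+D_{s,\theta}}\bigg)+\frac1{\beta_+^2}\bigg(\beta_+\|\zeta\|^2-\E\frac{(V\zeta)^2}{K_{s,\theta}-c_+}\bigg).
\end{align*}

The variables $U\xi$ and $V\zeta$ are Gaussian with variance at most $\|\xi\|^2$. By Cauchy--Schwarz and their fourth moments, replacing $(K_{s,\theta},D_{s,\theta})$ with $(K,D)$ changes the right side by $o(1)\|\xi\|^2$, uniformly in $\xi$. By \eqref{eq:indep}, $U\xi$ is independent of $D$, and $V\zeta$ is independent of $K$. After the replacement, the right side is therefore
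\begin{align*}
\big(c_+-\mathsf c(\beta_+)\big)\|\xi\|^2+\beta_+^{-2}\big(\beta_+-\mathsf b(c_+)\big)\|\zeta\|^2.
\end{align*}
The claim follows from \eqref{eq:margin}.\qed

\subsection{Proof of Lemma~\ref{lem:control}}

\noindent\textbf{Onsager coefficients for the eigenvalue equation.} We keep the notation \eqref{eq:KD}--\eqref{eq:bc}. On $[0,\beta]$, the function $\mathsf c$ is nondecreasing and at most $c$. The continuous function $x\mapsto\mathsf b(\mathsf c(x)+\nu)-x$ is positive at $0$. It is nonpositive at $\beta$, because $\nu\leq0$. Let $\beta_\nu\in(0,\beta]$ be a zero, and put
\begin{align*}
c_\nu=\mathsf c(\beta_\nu),\qquad p_\nu=\frac1{K-c_\nu-\nu},\qquad q_\nu=\frac D{1-\beta_\nu D}.
\end{align*}
Then $\E p_\nu=\beta_\nu$ and $\delta\E q_\nu=c_\nu$.

On $(-\infty,1)$, the function $|x|/(1-x)$ increases as $x$ moves away from $0$. Hence $\beta_\nu|q_\nu|\leq\beta|q|$. Next, let $p^{(x)}=1/(1/p+x)$ for $x\geq0$. Then $p_\nu=p^{(x)}$ for $x=c-c_\nu-\nu\geq0$, and by Cauchy--Schwarz
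\begin{align*}
\frac d{dx}\log\frac{\E(p^{(x)})^2}{(\E p^{(x)})^2}=2\frac{\E(p^{(x)})^2}{\E p^{(x)}}-2\frac{\E(p^{(x)})^3}{\E(p^{(x)})^2}\leq0.
\end{align*}
So $\E p_\nu^2/\beta_\nu^2\leq\E p^2/\beta^2$. Together with \eqref{eq:bolt}, these two bounds give
\begin{align}\label{eq:boltnu}
\E p_\nu^2\cdot\delta\E q_\nu^2<1.
\end{align}

\noindent\textbf{Structure of the eigenvector.} Define
\begin{align*}
\psi=D\sX e,\qquad\Delta_1=U^*\psi-c_\nu e,\qquad\Delta_2=V^*e-\beta_\nu\psi.
\end{align*}
The equations $(K-\nu)e=\sX^*\psi$ and $\sX e=Ue+V^*e$ become
\begin{align}\label{eq:eigen}
e=p_\nu(V\psi+\Delta_1),\qquad(1-\beta_\nu D)\sX e=Ue+\Delta_2,\qquad\psi=q_\nu(Ue+\Delta_2).
\end{align}

Let $\xi\perp\{\Theta,\theta_\circ\}$. The variable $q_\nu$ is a function of $(u,Y)$, so \eqref{eq:indep} gives $\delta\E[q_\nu\,Ue\,U\xi]=c_\nu\ip e\xi$. Therefore
\begin{align*}
\ip{\Delta_1}\xi=\ip{\Delta_2}{q_\nu U\xi}.
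\end{align*}
Moreover $q_\nu U\xi\perp w$, and its squared norm is $\delta\E q_\nu^2\,\|\xi\|^2$. In the same way, for $\zeta\perp w$,
\begin{align*}
\ip{\Delta_2}\zeta=\ip{\Delta_1}{p_\nu V\zeta},
\end{align*}
where $p_\nu V\zeta\perp\{\Theta,\theta_\circ\}$ has squared norm $\E p_\nu^2\,\|\zeta\|^2$.

Let $d_1$ be the distance from $\Delta_1$ to $\spa(\Theta,\theta_\circ)$, and let $d_2$ be the distance from $\Delta_2$ to $\spa(w)$. We have shown that $d_1^2\leq\delta\E q_\nu^2\,d_2^2$ and $d_2^2\leq\E p_\nu^2\,d_1^2$. By \eqref{eq:boltnu}, $d_2=0$. Thus $\Delta_2=\alpha w$ for a scalar $\alpha$.

\medskip
\noindent\textbf{Conclusion.} The pairs $(\sX\theta_\circ,Y)$ and $(u,Y)$ determine each other. The variables $\tilde g(\sX\theta_\circ,Y)$ with $\tilde g\in\cC$ are dense among the square-integrable functions of this pair. By hypothesis, $\sX e$ is thus orthogonal to all such functions. Since $D$ is a bounded function of $(u,Y)$, \eqref{eq:eigen} shows that the same is true of $Ue+\alpha w$.

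First test against $u$. We have $\ip{Ue}u=\delta\ip e{\theta_\circ}=0$ and $\ip wu>0$, so $\alpha=0$. Next test against $w$. By \eqref{eq:stein},
\begin{align*}
0=\ip{Ue}w=\ip e{\Theta+c\,\theta_\circ}=\ip e\Theta.
\end{align*}
Finally, $e\perp\sX^*w=\Theta+c\theta_\circ+Vw$, so $e\perp Vw$. Lemma~\ref{lem:hessian} now gives $\nu\|e\|^2\geq\kappa\|e\|^2$. Hence $e=0$.\qed

\subsection{Proof of Proposition~\ref{prop:steer}}

We prove the following local statement. For every $s_0$, there are a neighborhood $I$ of $s_0$ and an open ball $\mathcal O$ containing $\{\theta_s:s\in I\}$, such that $\theta'\rightsquigarrow\theta_s$ for all $\theta'\in\mathcal O$ and $s\in I$. By concatenating schedules, the set $\{s:\theta\rightsquigarrow\theta_s\}$ is then both open and closed in $[0,1]$. This proves the proposition.

\medskip
\noindent\textbf{The stable part.} By Lemma~\ref{lem:hessian} and the min--max principle, the spectrum of $H$ below $\kappa$ consists of at most three eigenvalues, counted with multiplicity. Let $\cU$ be the span of the eigenvectors with nonpositive eigenvalue, and let $\Pi$ project onto $\cU$. Choose $C_1$ and $0<\kappa_1\leq\kappa/2$ with $H+C_1\Pi\succeq2\kappa_1$. We claim that
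\begin{align}\label{eq:robust}
H_{s,\theta}+C_1\Pi\succeq\kappa_1\qquad\text{for }(s,\theta)\text{ near }(s_0,\theta_\circ).
\end{align}

Suppose instead that unit vectors $\xi_j$ violate \eqref{eq:robust} along a sequence tending to $(s_0,\theta_\circ)$. Passing to a subsequence, write $\xi_j=\xi+\xi_j'$ with $\xi_j'\to0$ weakly. The cross terms of the quadratic form tend to zero, by strong convergence. The projection of $\xi_j'$ onto $\spa(\Theta,\theta_\circ,Vw)$ also tends to zero. So the quadratic form is at least
\begin{align*}
2\kappa_1\|\xi\|^2+\kappa\|\xi_j'\|^2-o(1)\geq2\kappa_1-o(1),
\end{align*}
which is a contradiction.

\medskip
\noindent\textbf{The unstable part.} We use a standard fact of linear control theory, which combines the Hautus test, pole shifting and Lyapunov's theorem \cite{Son98}. Let $S$ be a symmetric matrix and $B$ a matrix such that no eigenvector of $S$ is orthogonal to the range of $B$. Then there are a matrix $\Gamma$ and a positive definite quadratic form $Q$ with $\frac d{dt}Q(x)\leq-\|x\|^2$ along $\dot x=-(S+B\Gamma)x$.

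Consider the gradients at $\theta_\circ$ of all elementary risks with linear $k$. Their projections form a subspace of $\cU$. Choose finitely many such risks $E^{(j)}$ whose projected gradients span it, and let $B\alpha=\sum_j\alpha_j\Pi\nabla E^{(j)}(\theta_\circ)$. By Lemma~\ref{lem:control}, the fact applies with $S=H|_{\cU}$. If $\cU=\{0\}$, we use no feedback and take $Q=0$.

\medskip
\noindent\textbf{The closed loop.} Put $\xi_t=\vartheta_t-\theta_s$ and $x_t=\Pi\xi_t$, and consider
\begin{align}\label{eq:closed}
\dot\vartheta_t=-\nabla E_s(\vartheta_t)-\sum_j(\Gamma x_t)_j\nabla E^{(j)}(\vartheta_t).
\end{align}
The right side is locally Lipschitz. While $(s,\vartheta_t)$ is near $(s_0,\theta_\circ)$, \eqref{eq:robust} gives
\begin{align*}
\frac d{dt}\|\xi_t\|^2\leq-2\kappa_1\|\xi_t\|^2+2C_1\|x_t\|^2+C\|x_t\|\|\xi_t\|\leq-\kappa_1\|\xi_t\|^2+C_2\|x_t\|^2.
\end{align*}

Since $\Pi$ has finite rank, $\|\Pi(H_{s,\theta}-H)\|_{\op}=\|(H_{s,\theta}-H)\Pi\|_{\op}\to0$. Hence $\dot x_t=-(S+B\Gamma)x_t+o(1)\|\xi_t\|$, where $o(1)$ tends to zero as the neighborhood shrinks. It follows that $\frac d{dt}Q(x_t)\leq-\|x_t\|^2+o(1)\|\xi_t\|^2$. In a small enough neighborhood,
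\begin{align*}
\frac d{dt}\Big(\|\xi_t\|^2+C_2Q(x_t)\Big)\leq-\frac{\kappa_1}2\|\xi_t\|^2.
\end{align*}

The quantity being differentiated is comparable to $\|\xi_t\|^2$. Choose $\mathcal O$ and then $I$ small, using the continuity of $\theta_s$. Every solution started in $\mathcal O$ then stays near $\theta_\circ\neq0$ and converges to $\theta_s$. The continuous functions $\alpha_j(t)=(\Gamma x_t)_j$ turn \eqref{eq:closed} into a schedule with the same solution. This proves the local statement. If $f_s$ is the identity, then $k_s$ is linear by \eqref{eq:gk}, so this schedule uses only linear $k$.\qed

\section{Proofs for Phases I and II}\label{app:phases}

\subsection{Proof of Proposition~\ref{prop:phase1}}

\noindent\textbf{The spectral gap.} We use Gordon's comparison inequality \cite{Gor88} in the form given in \cite{MM21}. Let $\X,\g,\s$ have independent $\N(0,1/d)$ entries, let $(\bxi,\z)$ and $\bm b$ range over compact sets, and let $\Psi(\bxi,\z,\bm b)$ be continuous. Then, for all $x$,
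\begin{align*}
\P\Big(\min_{\bxi,\z}\max_{\bm b}\big\{\bm b^\top\X\bxi+\Psi\big\}\leq x\Big)\leq2\,\P\Big(\min_{\bxi,\z}\max_{\bm b}\big\{\|\bxi\|_2\,\g^\top\bm b+\|\bm b\|_2\,\s^\top\bxi+\Psi\big\}\leq x\Big).
\end{align*}

Condition on $\y$, which is independent of the restriction of $\X$ to $(\btheta^\star)^\perp$. Let $\bm D=\diag(\mathsf d(\y))$. Let $\Lambda_n$ be the maximum of $\bxi^\top\X^\top\bm D\X\bxi$ over $\bxi\perp\btheta^\star$ with $\|\bxi\|_2=1$. Apply the inequality to these $\bxi$, with
\begin{align*}
\|\z\|_2\leq C_0:=2+\sqrt\delta,\qquad\|\bm b\|_2\leq4C_0,\qquad\Psi=-\bm b^\top\z-\z^\top\bm D\z.
\end{align*}
Taking $\z=\X\bxi$ shows that the first min--max is at most $-\Lambda_n$. The second is at least
\begin{align*}
\min_{\z}\big\{4C_0(\|\z-\g\|_2-\|\s\|_2)_+-\z^\top\bm D\z\big\}.
\end{align*}

With high probability $\|\g\|_2\leq C_0$, so that $\|\z-\g\|_2\leq2C_0$. The first inequality in \eqref{eq:square}, with $\beta_1>1$ in place of $\beta_+$, then gives
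\begin{align*}
\z^\top\bm D\z\leq\sum_{i=1}^n\frac{\mathsf d(y_i)\,g_i^2}{1-\beta_1\mathsf d(y_i)}+\frac{\|\s\|_2^2}{\beta_1}+4C_0(\|\z-\g\|_2-\|\s\|_2)_+.
\end{align*}
By \eqref{eq:omega}, the sum of the first two terms converges to $1-4\omega$. So $\Lambda_n\leq1-3\omega$ with high probability. By interlacing, $\bH_n$ has at most one eigenvalue below $3\omega$.

\medskip
\noindent\textbf{The eigenvector.} The vector $\gamma(1/8)$ is a positive multiple of $\theta_\circ$. It is a null vector of $I-\sX^*\mathsf d(Y)\sX$ and a limit of program vectors. Let $\tilde\theta$ be a program vector within $\epsilon$ of it. By Lemma~\ref{lem:program}, with high probability
\begin{align*}
\|\bH_n\tilde\btheta\|\leq C\epsilon,\qquad\big|\|\tilde\btheta\|-\tfrac18\big|\leq2\epsilon,\qquad\big|\ip{\tilde\btheta}{\btheta^\star}-\ip{\gamma(1/8)}\Theta\big|\leq2\epsilon.
\end{align*}
For small $\epsilon$, the first two bounds produce an eigenvalue of modulus at most $C\epsilon$, which must be the smallest one. Since $\epsilon$ is arbitrary, this eigenvalue tends to zero in probability. The spectral gap gives $\|\tilde\btheta\mp\e/8\|\leq C\epsilon$ for one choice of sign. Since $\ip{\gamma(1/8)}\Theta>0$, the third bound shows that $\tilde\btheta$ is close to $+\e/8$. We take $\epsilon=\eta$.

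\medskip
\noindent\textbf{The iterates.} By \eqref{eq:zones}, in the ball $\|\btheta\|\leq1/4$ a gradient step multiplies by $\I_d-\eta(\bH_n-\omega\I_d)$. For small $\eta$, the component along $\e$ is multiplied by $1+\eta(\omega+o(1))$. The norm of the orthogonal component is multiplied by at most $1-2\eta\omega$.

Given the data, $\ip{\btheta^0}\e\sim\N(0,\sigma^2/d)$. With high probability its modulus lies in $[d^{-1},d^{-1/4}]$, and $\|\btheta^0\|\leq1/7$. Let $t_I$ be the first time at which $|\ip{\btheta^t}\e|\geq1/8$. Up to that time, the squared norm is at most $1/49+(1+2\eta\omega)^2/64<1/16$, so the linear description is valid. Hence $t_I\leq C\eta^{-1}\log d$ and $t_I\to\infty$. At time $t_I$, the component along $\e$ has modulus $1/8+O(\eta)$, and the orthogonal component is $o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:phase2}}

Let $r(t)$ solve $\dot r=\upsilon(r)$ with $r(0)=r_*$, so that $r(t_*)=2/3$. By \eqref{eq:curve}, $\gamma(r(t))$ is a gradient flow of $L$. Define $\tilde\theta^0=\tilde\theta$ and $\tilde\theta^{k+1}=\tilde\theta^k-\eta\nabla L(\tilde\theta^k)$ in $\cH$. Since $\nabla L$ is $\Lambda$-Lipschitz, the usual error bound for Euler's method gives
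\begin{align}\label{eq:euler}
\|\tilde\theta^k-\gamma(r(k\eta))\|\leq C\eta,\qquad k\leq t_{I\!I}.
\end{align}

By \eqref{eq:L}, $\nabla L(\theta)$ is a linear combination of $\theta$, $\nabla E^{\ini}(\theta)$ and the vectors $\nabla E^{(j)}(\theta/\lambda(r))$. The coefficients are continuous functions of finitely many scalars:
\begin{align*}
r=\|\theta\|,\qquad E^{\ini}(\theta),\qquad E^{(j)}(\theta/\lambda(r)),\qquad\ip{\nabla E^{(j)}(\theta/\lambda(r))}\theta.
\end{align*}
Along the sequence $\tilde\theta^k$ these scalars are deterministic numbers, so every $\tilde\theta^k$ is a program vector. Let $\tilde\btheta^k$ be its realization. By Lemma~\ref{lem:program}, the empirical versions of the scalars at $\tilde\btheta^k$ converge to the same numbers. Therefore
\begin{align*}
\tilde\btheta^{k+1}=\tilde\btheta^k-\eta\nabla L_n(\tilde\btheta^k)+o_\P(1).
\end{align*}

Let $\btheta^{(k)}$ be the gradient descent iterates from $\btheta$. The gradient $\nabla L_n$ is $\Lambda$-Lipschitz, and $t_{I\!I}$ does not depend on $d$. Hence, uniformly in $\btheta$,
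\begin{align}\label{eq:shadow}
\|\btheta^{(k)}-\tilde\btheta^k\|\leq e^{\Lambda(t_*+1)}\|\btheta-\tilde\btheta\|+o_\P(1),\qquad k\leq t_{I\!I}.
\end{align}
By Lemma~\ref{lem:program}, $\|\tilde\btheta^k\|\to\|\tilde\theta^k\|$ and $\ip{\tilde\btheta^k}{\btheta^\star}\to\ip{\tilde\theta^k}\Theta$. The claim follows from \eqref{eq:euler}, \eqref{eq:shadow} and $\gamma(2/3)=\frac23\theta_{\out}/\|\theta_{\out}\|$.\qed

\section{Proofs for strong recovery}\label{app:strong}

\begin{proof}[Proof of Proposition~\ref{prop:phase3}]
\textbf{Deleting rows.} A fixed set of $m\geq d$ rows of $\X$ has smallest singular value below $\sqrt{m/d}-1-x$ with probability at most $e^{-dx^2/2}$ \cite{DS01}. The number of ways to delete at most $\alpha n$ rows is $e^{O(\alpha\log(1/\alpha))n}$. Since $\delta>1$, a union bound gives constants $\alpha,\kappa_2>0$ such that, with high probability,
\begin{align}\label{eq:rows}
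\sum_{i\in S}\x_i\x_i^\top\succeq\kappa_2\I_d\qquad\text{for all }S\text{ with }|S|\geq(1-\alpha)n.
\end{align}

\noindent\textbf{Local strong convexity.} We have $|\varsigma'|\leq1$ and $|\varsigma''|\leq2$. The function $x\mapsto\sqrt{\tau^2+x^2}$ is convex and $1$-Lipschitz, and its second derivative is at least $1/(3\tau)$ on $[-\tau,\tau]$. Hence, for all real $z$ and $z_0$,
\begin{align*}
\ell_\tau''(z,z_0^2)\geq\frac{\varsigma'(z)^2}{3\tau}\bm1\{|z-z_0|\leq\tau\}-2.
\end{align*}
Choose $\kappa_3>0$ with $\P(|\varsigma'(G)|<2\kappa_3)\leq\alpha/3$. Then choose $\tau\leq\kappa_3/2$ so small that $\kappa_2\kappa_3^2/(3\tau)\geq1+2(2+\sqrt\delta)^2$.

With high probability, at most $\alpha n/2$ indices have $|\varsigma'(\x_i^\top\btheta^\star)|<2\kappa_3$. If $\|\bm w-\btheta^\star\|$ is below a small constant, then at most $\alpha n/2$ indices have $|\x_i^\top(\bm w-\btheta^\star)|>\tau$, by the bound on $\|\X\|_{\op}$. At all other indices, $|\varsigma'(\x_i^\top\bm w)|\geq\kappa_3$. By \eqref{eq:rows}, the Hessian of $E_n^{\out}$ at every such $\bm w$ satisfies
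\begin{align*}
\sum_{i=1}^n\ell_\tau''(\x_i^\top\bm w,y_i)\,\x_i\x_i^\top\succeq\Big(\frac{\kappa_2\kappa_3^2}{3\tau}-2\|\X\|_{\op}^2\Big)\I_d\succeq\I_d.
\end{align*}
Both $E_n^{\out}$ and its gradient vanish at $\btheta^\star$. With $\bxi=\bm w-\btheta^\star$, we obtain
\begin{align}\label{eq:rsi0}
\ip{\nabla E_n^{\out}(\bm w)}{\bxi}\geq\|\bxi\|^2,\qquad\|\nabla E_n^{\out}(\bm w)\|\leq C\|\bxi\|.
\end{align}

\noindent\textbf{Contraction near the signal.} Let $L_n^{\out}$ denote the function \eqref{eq:Lout}. On $\{r\geq1/2\}$ its gradient is $\Lambda_1$-Lipschitz, where $\Lambda_1\geq1$ depends only on $\delta$. Near $\btheta^\star$, write $\btheta=r\bm w$ with $\|\bm w\|=1$. Then $\btheta-\btheta^\star=(r-1)\bm w+\bxi$ and $\ip{\bm w}\bxi=\|\bxi\|^2/2$. Therefore
\begin{align*}
\ip{\nabla L_n^{\out}(\btheta)}{\btheta-\btheta^\star}=\frac1r\Big(\ip{\nabla E_n^{\out}(\bm w)}\bxi-\frac{\|\bxi\|^2}2\ip{\nabla E_n^{\out}(\bm w)}{\bm w}\Big)+(r-1)^2+\frac{r-1}2\|\bxi\|^2.
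\end{align*}
By \eqref{eq:rsi0}, there is $\eps_1\in(0,1/8)$ such that the right side is at least $\frac12\|\bxi\|^2+(r-1)^2\geq\frac14\|\btheta-\btheta^\star\|^2$ whenever $\|\btheta-\btheta^\star\|\leq\eps_1$. Let $\eta_1=1/(4\Lambda_1^2)$. In this ball, a step of size $\eta\leq\eta_1$ multiplies $\|\btheta-\btheta^\star\|^2$ by at most
\begin{align*}
1-\eta/2+\Lambda_1^2\eta^2\leq1-\eta/4.
\end{align*}

\noindent\textbf{Entering the ball.} On the ray through $\btheta^\star$, the first term of \eqref{eq:Lout} and its gradient vanish. The orbit of $\frac23\btheta^\star$ is therefore $(1-(1-\eta)^k/3)\btheta^\star$. Put $C=\log(2/\eps_1)$. After $\lceil C/\eta\rceil$ steps, this orbit is within $\eps_1/2$ of $\btheta^\star$. An orbit that starts within $\eps_0:=\frac12\eps_1e^{-\Lambda_1(C+1)}$ of $\frac23\btheta^\star$ stays within $\eps_1/2$ of it during these steps. It thus remains in $\{r>1/2\}$ and enters the ball of radius $\eps_1$. The contraction above then gives the stated rate.
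\end{proof}

\end{document}
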